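# Shortest Tests for Generic *Q*-Matrix Identifiability via Tensor Unfolding Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a cognitive diagnostic model (CDM), the ranks of the unfolded response tensor reveal the Q-matrix when each of the $K$ attributes has two pure items. Such a test has at least $2K$ items. We ask how short a test can be if these ranks are to determine its Q-matrix. We study main-effect and saturated CDMs with binary responses and attributes, for generic item parameters and a generic attribute distribution. The ranks are required to differ from the generic ranks of every other Q-matrix of the same size. The shortest such test has exactly $K+6$ items for every $K\ge 36$. For each $K\ge 6$ we give a test of this length, with only six pure items, whose ranks also determine $K$. When unfoldings may involve only $m\ge3$ items on each side, the shortest length is exactly $K+\lceil 2K/(m-1)\rceil$ for $K\ge\max\{4,\binom m2\}$. We also determine it up to a lower-order term for all $3\le m\le K/2$. The proofs use a matching formula for the rank of every unfolding. This formula further shows that a form of Thurstone's simple structure is necessary for identification from ranks, and is sufficient under a redundancy condition.

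**Keywords:** Algebraic statistics; Cognitive diagnostic model; Identifiability; Q-matrix; Simple structure; Tensor unfolding; Test length

## 1. Introduction

Cognitive diagnostic models (CDMs) explain the responses to $J$ test items through $K$ binary latent attributes. The Q-matrix (Tatsuoka, 1983) records which attributes each item measures. Common CDMs let an item depend either on the main effects of these attributes (Maris, 1999) or on all their interactions as well (de la Torre, 2011; Henson et al., 2009). When $Q$ is to be learned from data, the test must be designed so that the response distribution determines it. Since testing time is limited, the number of items this takes is a basic question.

For general CDMs, the known conditions come from two main approaches. The first splits the test into three parts, usually in order to apply Kruskal's theorem (Allman et al., 2009; Chen et al., 2020; Culpepper, 2023; Gu and Xu, 2021; Lee and Gu, 2025). It needs $J>2K$. The second, introduced by Gu (2025b, 2026), unfolds the response tensor into matrices and reads $Q$ from their ranks. It needs two pure items per attribute and so reaches $J=2K$. To our knowledge, no published condition identifies $Q$ in these models with fewer items. Shorter tests and tests without pure items are understood for Boolean models such as DINA (Gu and Xu, 2021; Lin and Xu, 2026), but those arguments rely on the Boolean structure.

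The length $2K$ looks like a natural limit for unfoldings, because a shorter binary test has no unfolding with $2^K$ rows and $2^K$ columns. We show that it is far from the limit, and we find the limit. Our results concern binary responses and generic parameters, including a generic attribute distribution. Identification means that the ranks distinguish $Q$ from the generic ranks of all other Q-matrices of the same size (Definition 1).

There are three main results. First, we show what replaces pure items. A form of simple structure (Thurstone, 1947; Reiersøl, 1950) is always necessary, and it is sufficient for a class of tests that includes those of Gu (2026) when $K\ge3$. Second, $K+6$ items suffice for every $K\ge6$, while no test with $K+5$ or fewer items works once $K\ge36$. Third, we determine the trade-off between test length and the size of the unfoldings. For $K\ge6$, for example, the length $2K$ is optimal with $8\times8$ tables, while the optimum with $16\times16$ tables is $\lceil5K/3\rceil$.

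Several of our tools have precedents. Cut formulas for generic ranks are known for Gaussian models (Sullivant et al., 2010), tensor networks (Cui et al., 2016), and trees (Snyman et al., 2023). Recovering a set system from its matchings is a classical topic in transversal matroid theory (Bondy and Welsh, 1971; Bondy, 1972), and related matroid tools are applied to linear latent models by Dai et al. (2026). Our counting argument and graph designs adapt ideas from locally recoverable codes (Prakash et al., 2014; Balaji et al., 2016). That dependence among attributes can help identification was shown by Gu (2025a).

Section 2 computes the unfolding ranks and works through a small example. Section 3 states the main results, and Section 4 discusses reconstruction and open questions. The Appendix contains the proofs.

## 2. Ranks of the Unfolded Tensor in a CDM

### 2.1. Model Setup

Let $\mathbf R\in\{0,1\}^J$ be the responses and $\mathbf A\in\{0,1\}^K$ the attributes, with $J,K\ge2$. Throughout, a Q-matrix is a binary matrix with no zero row and no zero column. Write $[J]=\{1,\dots,J\}$. For an item set $S$, let $\mathrm{pa}(S)$ be the set of attributes measured by some item of $S$. For an attribute $k$, let $\mathrm{ch}(k)$ be the set of items that measure it, and put $Z_k=[J]\setminus\mathrm{ch}(k)$. An item is *pure* if it measures exactly one attribute.

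The responses are independent given $\mathbf A$, with

$$\mathbb P(R_j=1\mid \mathbf A=\boldsymbol\alpha)=f\Big(\sum_{U\subseteq \mathrm{pa}(j)}\beta_{j,U}\prod_{k\in U}\alpha_k\Big).$$

Here $f$ is the identity, exponential, or logistic function. The sum runs over all $U$ in a saturated model and over $|U|\le1$ in a main-effect model. This covers GDINA, LCDM, ACDM, the reduced RUM, and the linear logistic model.

The proportions $p_{\boldsymbol\alpha}=\mathbb P(\mathbf A=\boldsymbol\alpha)$ range over the interior of the simplex. The coefficients $\boldsymbol\beta$ range over the open convex set on which all response probabilities lie in $(0,1)$. A statement holds *generically* if it holds outside a Lebesgue null set of $(\boldsymbol\beta,\mathbf p)$. Such a statement remains generic under the usual monotonicity inequalities.

### 2.2. Tensor Unfoldings and Matchings

Let $\mathcal T$ be the tensor of response pattern probabilities. For disjoint nonempty item sets $S_1,S_2$, the unfolding $[\mathcal T]_{S_1,S_2}$ is the $2^{|S_1|}\times2^{|S_2|}$ joint probability table of $\mathbf R_{S_1}$ and $\mathbf R_{S_2}$.

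An item set is *matchable* if its items can be assigned distinct attributes that they measure. Let $\nu(S)$ be the size of a largest matchable subset of $S$. A *circuit* is an unmatchable set all of whose proper subsets are matchable. Two pure items for the same attribute form the smallest kind of circuit.

**Proposition 1.** *For every Q-matrix and all disjoint nonempty $S_1,S_2$,*

$$\operatorname{rank}[\mathcal T]_{S_1,S_2}\le 2^{\rho(S_1,S_2)},\qquad\text{where }\rho(S_1,S_2)=\min\{\nu(S_1),\nu(S_2)\},$$

*and equality holds generically.*

The generic ranks therefore depend on $Q$ alone, and not on the link or on the presence of interactions. We call the values $\rho(S_1,S_2)$ with $|S_1|,|S_2|\le m$ the *profile of order $m$*. Bounding only $|S_1|$ would give the same information, because $S_2$ can be replaced by a suitable subset with at most $m$ items.

**Definition 1 (Identifiability from ranks).** Let $m\ge2$. A $J\times K$ Q-matrix is *$m$-identifiable* if every $J\times K$ Q-matrix with the same profile of order $m$ is a column permutation of it. It is *rank-identifiable* if it is $m$-identifiable for $m=J$. The smallest $J$ for which such a matrix exists is denoted by $J^*(K,m)$ and $J^*(K)$, respectively.

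If $Q$ is not $m$-identifiable, no rule based on these ranks can be generically correct for both $Q$ and its competitor. The next proposition describes the positive case. Call a parameter value *faithful* if equality holds in Proposition 1 for all unfoldings. The *dimension* of a model is that of the Zariski closure of its set of tensors.

**Proposition 2.** *Let $Q$ be rank-identifiable. For generic parameters of $Q$, the following hold for every $J\times K$ Q-matrix $Q'$ that is not a column permutation of $Q$.*

*(a) No faithful parameter value of $Q'$ reproduces $\mathcal T$.*

*(b) If any parameter value of $Q'$ reproduces $\mathcal T$, then the model of $Q'$ has strictly larger dimension than that of $Q$.*

Some qualification of this kind is needed, since the model of the all-ones matrix contains every other model through zero coefficients. Gu (2026) instead requires the competitor to have two pure items per attribute. We place no condition on the pattern of the competitor.

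### 2.3. A Toy Example with Six Attributes and Ten Items

Consider

$$Q=\begin{pmatrix}I_6\\B\end{pmatrix},\qquad B=\begin{pmatrix}1&1&1&0&0&0\\1&0&0&1&1&0\\0&1&0&1&0&1\\0&0&1&0&1&1\end{pmatrix}.$$

Let $D=\{4,5,6,8\}$. Generically, the $16\times16$ unfolding $[\mathcal T]_{D,\{1,2,3,9\}}$ is nonsingular. So $D$ is matchable in any Q-matrix with this profile, and any rank deficiency of $[\mathcal T]_{C,D}$ with $|C|\le4$ must be due to $C$. In this way the ranks show that $\{1,2,3,7\}$ is a circuit. By symmetry, so are $\{1,4,5,8\}$, $\{2,4,6,9\}$, and $\{3,5,6,10\}$.

These four circuits determine $Q$. The last two together contain seven items and can involve at most five attributes. Hence some attribute is measured only by items in $\{1,7,8\}$. No attribute is measured by exactly one item of a circuit (Lemma A.1). The first two circuits then force this attribute to be measured by all three of the items 1, 7, and 8. This is the first column of $Q$, and the other columns follow in the same way.

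## 3. Identifiability Theory

### 3.1. Simple Structure in Place of Pure Items

**Definition 2 (Simple structure).** $Q$ has *simple structure* if, for every attribute $k$, each nonempty set $U\subseteq[K]\setminus\{k\}$ is measured by at least $|U|+1$ items of $Z_k$.

Here an item measures $U$ if it measures some attribute in $U$. By Hall's theorem, the definition says that the items with a zero in column $k$ have matching number $K-1$, and keep it after any one of them is deleted. This is the combinatorial form of the rank conditions that Reiersøl (1950) used for Thurstone's factor model.

**Definition 3 (Anchors).** An *anchor* for an item set $S$ is a matchable set $D$, disjoint from $S$, with $|D|=|S|$ and $\nu([J]\setminus D)\ge|S|$. A Q-matrix is *anchored* if it can be permuted into block-diagonal form, possibly with a single block, so that the following holds. Every nonempty set of at most $K$ items that lies in one block, and is matchable or a circuit, has an anchor.

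**Theorem 1.** *(a) Every rank-identifiable Q-matrix has simple structure.*

*(b) Every anchored Q-matrix with simple structure is rank-identifiable. It is $m$-identifiable if none of the sets in Definition 3 has more than $m$ items.*

For anchored tests, simple structure is thus necessary and sufficient.

**Example 1 (Two pure items per attribute).** Let $K\ge3$. Simple structure is immediate. A matchable set or circuit $S$ either is a pair of pure items for one attribute, or avoids a pure item of every attribute. In the first case, pure items for two other attributes form an anchor. In the second, the avoided items contain an anchor whenever $|S|\le K$. So the Q-matrices of Gu (2026) are rank-identifiable among all Q-matrices of their size.

**Example 2 (No pure items).** If the matching number of a test remains $K$ after deleting any $K$ items, the test is anchored. For instance, take $K=3$ and three copies of each of the rows $110$, $101$, $011$. This matrix has simple structure and is therefore rank-identifiable.

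**Example 3 (The anchor condition cannot be dropped).** Compare the matrices with rows $(100,010,001,110,011,101)$ and $(101,110,011,100,010,001)$. Both have simple structure, and all pairs of items are matchable in both. The unmatchable triples of the first are $\{1,2,4\}$, $\{2,3,5\}$, and $\{1,3,6\}$. Those of the second are their complements. The profiles therefore coincide.

### 3.2. The Shortest Test

**Theorem 2.** *For every $K\ge36$,*

$$J^*(K)=K+6.$$

*For smaller $K$, the excess $J^*(K)-K$ equals $4$ if $4\le K\le6$, is $4$ or $5$ if $7\le K\le10$, and is $5$ or $6$ if $11\le K\le35$.*

The main statement follows from two propositions. The first is a lower bound that holds for all designs.

**Proposition 3.** *Let $Q$ be $m$-identifiable. Put $c=J-K$ and $d=\min\{m,\lfloor J/2\rfloor\}-1$. Then either $J\ge2K$, or $d\ge3$ and*

$$2K\le cd,\qquad 3K\le cd+\binom c2. \tag{1}$$

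The constant six has a simple source. A circuit can be detected only if it contains at most half of the test, so it involves about $K/2$ attributes at most. There are at most $c$ independent circuits, and nearly every attribute must be involved in three of them. This gives roughly $cK/2\ge3K$.

For the construction, define the *strip* $P_L$, for $L\ge2$, to be the $(L+3)\times L$ Q-matrix in which attribute $k$ is measured by items $k$, $k+1$, and $k+3$.

**Proposition 4.** *For $K\ge6$, the $(K+6)\times K$ matrix*

$$Q=\begin{pmatrix}P_{\lceil K/2\rceil}&0\\0&P_{\lfloor K/2\rfloor}\end{pmatrix}$$

*is anchored and has simple structure. Moreover, any Q-matrix with $K+6$ rows, any number of columns, and the same profile of order $K+6$ is a column permutation of $Q$.*

In this test each attribute is measured three times, each item measures at most three attributes, and exactly six items are pure. No unfolding has rank above $2^{K/2+3}$, yet the ranks determine both $Q$ and $K$.

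### 3.3. The Shortest Test with Small Unfoldings

Proposition 4 uses unfoldings of nearly the whole test. An unfolding of order $m$ needs only the joint distribution of $2m$ items, so it is natural to limit $m$. For $m\ge3$, let $c_0$ be the smallest positive integer $c$ that satisfies (1) with $d=m-1$.

**Theorem 3.** *(a) For $K\ge3$, we have $J^*(K,2)=2K$.*

*(b) For $m\ge3$ and $K\ge\max\{4,\binom m2\}$,*

$$J^*(K,m)=K+\Big\lceil\frac{2K}{m-1}\Big\rceil .$$

*(c) For $3\le m\le K/2$,*

$$c_0\le J^*(K,m)-K\le c_0+2c_0^{2/3}+8 .$$

The number of extra items is about $2K/(m-1)$ for $m$ up to $\sqrt{2K}$, and about $3K/m$ when $\sqrt K\ll m\ll K$. Part (c) also gives the transition between the two regimes. The upper bounds use strips and the following extension of the toy example.

**Proposition 5.** *Let $\tau(1),\dots,\tau(K)$ be nonempty subsets of $[c]$, none contained in another. Suppose each element of $[c]$ lies in at least one and at most $m-1$ of them. Let $Q$ consist of $I_K$ followed by $c$ items, where item $K+a$ measures attribute $k$ exactly when $a\in\tau(k)$. Then $Q$ is $m$-identifiable if $K\ge2m$, or if all the sets are pairs and $K\ge m+1$.*

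When the sets are pairs, the attributes are the edges of a graph and the extra items are its vertices. These graph designs and the first inequality in (1) parallel the optimal codes and the rate bound of Prakash et al. (2014).

## 4. Discussion

For binary tests with generic parameters, unfolding ranks can identify $K$ attributes with $K+6$ items, and this length is optimal for $K\ge36$.

For an anchored test with simple structure, such as that of Proposition 4, the identification is constructive. Given $K$ and a faithful tensor, it takes three steps.

1. Find the sets $D$ that index the rows of some nonsingular square unfolding.
2. For each such $D$ and each disjoint set $C$ of the same size, read $\nu(S)=\log_2\operatorname{rank}[\mathcal T]_{S,D}$ for $S\subseteq C$. This lists all circuits with at most $K$ items, and so determines $\nu$.
3. Read off the columns of $Q$ by Lemma A.4(a).

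This is a population-level procedure, and it may inspect exponentially many unfoldings.

Our results have three limitations. The short designs rely on dependence among the attributes, whereas the certificates of Gu (2026) allow independent attributes. Proposition 2 is weaker than strict identifiability and makes no claim about the item parameters. Finally, the lower bounds apply to ranks, and methods that use more of the distribution may need fewer items.

The exact value of $J^*(K)$ for $7\le K\le35$ remains open, with two candidates for each $K$. Polytomous items are a further direction. For unequal category counts, cut formulas can fail in tensor networks (Cui et al., 2016), so the analogue of Proposition 1 may take a different form.

## Appendix

Section A proves the main results, using five lemmas that are proved in Section B. A prime marks a quantity computed for a competing matrix $Q'$. We use two classical facts. The first is the deficiency form of Hall's theorem (Ore, 1955):

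$$\nu(S)=\min_{W\subseteq S}\big(|S\setminus W|+|\mathrm{pa}(W)|\big). \tag{A.1}$$

For the second, let $\Lambda$ be a real matrix with the zero pattern of $Q$ and algebraically independent nonzero entries. Then the rows of $\Lambda$ indexed by $S$ have rank $\nu(S)$ (Edmonds, 1967). In particular, each circuit $C$ is the exact support of a vector $\mathbf w_C$ with $\mathbf w_C^\top\Lambda=0$.

### A. Proofs of the Main Results

**Lemma A.1.** *A set $S$ is a union of circuits if and only if $\nu(S\setminus\{j\})=\nu(S)$ for all $j\in S$. In that case $|\mathrm{pa}(S)|=\nu(S)$, and each nonempty $U\subseteq\mathrm{pa}(S)$ is measured by at least $|U|+1$ items of $S$. In particular, a circuit $C$ has $|\mathrm{pa}(C)|=|C|-1$, and no attribute is measured by exactly one of its items.*

**Lemma A.2.** *Suppose $S$ has an anchor in $Q$ and $|S|\le m$. If $Q'$ has the same profile of order $m$ and any number of columns, then $\nu'=\nu$ on all subsets of $S$.*

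**Lemma A.3.** *Suppose $Q$ is $m$-identifiable and $q_{jk}=0$. Then $j$ lies in a circuit $C\subseteq Z_k$ with $|C|\le\min\{m,\lfloor J/2\rfloor\}$.*

**Lemma A.4.** *Let $P$ be a Q-matrix with $L$ columns. Suppose that $L\ge2$ and $P$ has simple structure, or that $L=1$ and $P$ has at least two rows.*

*(a) The sets $Z_1,\dots,Z_L$ are exactly the item sets $Z$ such that*

$$\nu(Z)=L-1,\qquad \nu(Z\setminus\{i\})=L-1\ \ (i\in Z),\qquad \nu(Z\cup\{j\})=L\ \ (j\notin Z). \tag{A.2}$$

*(b) The full item set has matching number $L$. Any Q-matrix with the same rows and the same function $\nu$ is a column permutation of $P$, even if its number of columns is not specified.*

**Lemma A.5.** *A block-diagonal matrix whose blocks are strips has simple structure.*

#### A.1. Proof of Proposition 1

Take $W\subseteq S_1$ and fix a value $\mathbf r$ of $\mathbf R_{S_1\setminus W}$. By local independence, the corresponding rows of $[\mathcal T]_{S_1,S_2}$ form the product $\mathbb P(\mathbf R_W\mid\mathbf A_{\mathrm{pa}(W)})\,G_{\mathbf r}$. Here $G_{\mathbf r}$ has entries

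$$\mathbb P(\mathbf A_{\mathrm{pa}(W)}=\mathbf a,\ \mathbf R_{S_1\setminus W}=\mathbf r,\ \mathbf R_{S_2}=\mathbf r').$$

These rows have rank at most $2^{|\mathrm{pa}(W)|}$. Summing over $\mathbf r$ and using (A.1) bounds the rank of the unfolding by $2^{\nu(S_1)}$. The same argument applies to $S_2$.

For the lower bound, let $r=\rho(S_1,S_2)$. Choose $I_1\subseteq S_1$ and $I_2\subseteq S_2$ of size $r$, matched to attribute sets $U_1$ and $U_2$. Marginalization cannot increase rank, so it suffices to show that $\det[\mathcal T]_{I_1,I_2}$ is generically nonzero.

Let each item of $I_1\cup I_2$ depend only on its matched attribute, with success probabilities $1/4$ and $3/4$. Every model in Section 2.1 allows this choice. Then

$$[\mathcal T]_{I_1,I_2}=M_1\,\mathbb P(\mathbf A_{U_1},\mathbf A_{U_2})\,M_2^\top,$$

where $M_1$ and $M_2$ are Kronecker products of invertible $2\times2$ matrices.

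Choose a bijection $\pi:U_1\to U_2$ that fixes $U_1\cap U_2$ pointwise. Let $\mathbf A_{U_1}$ be uniform and set $A_{\pi(k)}=A_k$. The middle factor is then $2^{-r}$ times a permutation matrix. By continuity, the determinant is also nonzero at a nearby positive $\mathbf p$. It is analytic on the connected parameter space, so its zero set is null. □

#### A.2. Proof of Proposition 2

Generic parameters are faithful by Proposition 1. Part (a) then follows from Definition 1.

For (b), let $V$ and $V'$ be the Zariski closures of the two models. Each model is the image of an open set under a rational map, in the coordinates $\boldsymbol\beta$ for the identity link and $e^{\boldsymbol\beta}$ for the other links. Hence $V$ and $V'$ are irreducible.

Suppose $\dim V'\le\dim V$. If $V\subseteq V'$, then $V=V'$. Each unfolding would then have the same maximal rank in both models, contrary to rank-identifiability. So some polynomial vanishes on $V'$ but not on $V$, and it is nonzero for generic parameters of $Q$. There are finitely many $Q'$, which proves (b). □

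#### A.3. Proof of Theorem 1

*Part (a).* Changing one entry of $Q$ changes its number of ones, and so never yields a column permutation of $Q$.

First, every attribute is measured by at least two items. Suppose instead that $\mathrm{ch}(k)=\{j\}$. Then $\nu(S)=\nu(S\setminus\{j\})+1$ whenever $j\in S$, whatever the other entries of row $j$ are. Some other item measures an attribute $l\ne k$. Changing $q_{jl}$ gives another Q-matrix with the same $\nu$, a contradiction.

Second, $\mathrm{ch}(l)\not\subseteq\mathrm{ch}(k)$ for $l\ne k$. Otherwise take $j\in\mathrm{ch}(l)$ and set $q_{jk}=0$. By the first step, the result is still a Q-matrix. A matching that assigns $j$ to $k$ can assign $j$ to $l$ instead, moving the item previously assigned to $l$, if any, to $k$. So $\nu$ is unchanged, again a contradiction.

Now fix $k$. The second step gives $\mathrm{pa}(Z_k)=[K]\setminus\{k\}$, and Lemma A.3 shows that $Z_k$ is a union of circuits. Lemma A.1 then gives simple structure.

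*Part (b).* Let $Q'$ have $K$ columns and the same profile of order $m$. Consider a block of $Q$ with item set $E_b$ and $K_b$ attributes. By Lemma A.2, its matchable sets are matchable in $Q'$, and its circuits with at most $K$ items are unmatchable in $Q'$. Larger circuits are unmatchable in $Q'$ because $Q'$ has only $K$ columns. Hence $\nu'=\nu$ on all subsets of $E_b$.

The block inherits simple structure if $K_b\ge2$, and it has at least two items if $K_b=1$. By Lemma A.4(b), the rows $E_b$ of $Q'$ have exactly $K_b$ nonzero columns, and these are the columns of the block. Each of the $K=\sum_bK_b$ columns of $Q'$ is nonzero on some block, so none is nonzero on two. Thus $Q'$ is a column permutation of $Q$. □

#### A.4. Proof of Proposition 3

By Theorem 1(a), $Q$ has simple structure. In particular $J\ge4$, so $d\ge1$. By Lemma A.4(b), the left null space of $\Lambda$ has dimension $c$.

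Call a circuit *short* if it has at most $d+1$ items. Call an attribute *doubled* if it has at least two pure items, and let $s$ be the number of doubled attributes. Choose one pair of pure items for each of them. These pairs $C_1,\dots,C_s$ are disjoint short circuits. Add short circuits $C_{s+1},\dots,C_e$ so that the vectors $\mathbf w_a=\mathbf w_{C_a}$ form a basis of the span of all $\mathbf w_C$ with $C$ short. Then $e\le c$.

Define

$$\mathbf x_j=(w_1(j),\dots,w_e(j)),\qquad X_k=\operatorname{span}\{\mathbf x_j:j\in\mathrm{ch}(k)\},\qquad \sigma(k)=\{a:k\in\mathrm{pa}(C_a)\}.$$

The space $X_k$ lies in the coordinate subspace $\mathbb R^{\sigma(k)}$. We claim that

$$q_{jk}=0\quad\Longrightarrow\quad\mathbf x_j\notin X_k. \tag{A.3}$$

Indeed, Lemma A.3 gives a short circuit $C$ that contains $j$ and avoids $\mathrm{ch}(k)$. Write $\mathbf w_C=\sum_ay_a\mathbf w_a$. Then $\mathbf y^\top\mathbf x_i=w_C(i)$ is zero for $i\in\mathrm{ch}(k)$ and nonzero for $i=j$, which proves (A.3).

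Simple structure implies $\mathrm{ch}(k)\not\subseteq\mathrm{ch}(l)$ for $k\ne l$. Together with (A.3), this gives

$$X_k\not\subseteq X_l\qquad(k\ne l). \tag{A.4}$$

Next we show that $\dim X_k\ge2$ if $k$ is not doubled. By simple structure, two items of $\mathrm{ch}(k)$ have a zero in their rows. Their vectors are nonzero by (A.3). If $\dim X_k\le1$, each of these vectors spans $X_k$. By (A.4), neither item can then measure another attribute. Both are pure, so $k$ is doubled.

Therefore every attribute that is not doubled has $\sigma(k)\subseteq\{s+1,\dots,e\}$ and $|\sigma(k)|\ge2$. If $|\sigma(k)|=2$, then $X_k=\mathbb R^{\sigma(k)}$. By (A.4), this happens for at most $\binom{c-s}2$ such attributes. On the other hand, Lemma A.1 gives

$$\sum_{k\text{ not doubled}}|\sigma(k)|\le\sum_{a>s}|\mathrm{pa}(C_a)|\le(c-s)d .$$

It follows that

$$2(K-s)\le(c-s)d,\qquad 3(K-s)\le(c-s)d+\binom{c-s}2 .$$

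If $d\le2$, the first inequality gives $K\le c$, that is, $J\ge2K$. If $d\ge3$, adding $2s\le sd$ and $3s\le sd$, respectively, gives (1). □

#### A.5. Proof of Proposition 4

Simple structure follows from Lemma A.5. In a strip with $L\ge3$, item $j$ measures the attributes in $\{j,j-1,j-3\}\cap[L]$. The pure items are $1$, $L+2$, and $L+3$, and they measure the distinct attributes $1$, $L-1$, and $L$. Hence any two items are matchable. The first $L$ items are matchable as well.

*Anchors.* Let $S$ be a matchable set or a circuit in a strip with $L$ attributes, and let the other strip have $\tilde L$ attributes. Then $|S|\le L+1\le\tilde L+2$. At least two items of the same strip lie outside $S$. Two of these and the first $\tilde L$ items of the other strip form a matchable set. Choose $D$ inside this set with $|D|=|S|$.

The complement of $D$ contains $S$ and the last item of the other strip. Its matching number is therefore at least $(|S|-1)+1$. So $D$ is an anchor, and $Q$ is anchored.

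*Unknown number of attributes.* Let $Q'$ have the same profile and any number of columns. All matchable sets and all circuits within a strip have anchors. By Lemmas A.2 and A.4(b), the nonzero columns of $Q'$ on each strip are the columns of that strip. Thus $Q'$ arises from $Q$ by merging some attributes of the first strip with attributes of the second. It remains to exclude a merger.

For an attribute $k$ of $P_L$, consider the disjoint item sets $\{1,\dots,k\}$ and $\{k+3,\dots,L+3\}$. They measure exactly the attributes $\{1,\dots,k\}$ and $\{k,\dots,L\}$, respectively, and both are matchable. Call a smaller one $I$ and the other $F$. Then $k\in\mathrm{pa}(I)$ and $|\mathrm{pa}(I)|=|I|\le|F|$.

Suppose two attributes are merged. Form these sets for each of them, and put $S_1=I_1\cup I_2$ and $S_2=F_1\cup F_2$. Then $\rho(S_1,S_2)=|S_1|$, whereas

$$\rho'(S_1,S_2)\le|\mathrm{pa}'(S_1)|\le|S_1|-1 .$$

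This is a contradiction. □

#### A.6. Proof of Proposition 5

For $a\in[c]$, the set $C_a=\{K+a\}\cup\{k:a\in\tau(k)\}$ is a circuit with at most $m$ items. We first give it an anchor.

If $K\ge2m$, take any $|C_a|$ of the first $K$ items outside $C_a$. At least $m$ of the first $K$ items remain, so this is an anchor.

Suppose instead that the sets are pairs and $K\ge m+1$. Choose an attribute $x$ with $a\notin\tau(x)$. Let $F$ consist of the items $k\in[K]\setminus\{x\}$ with $a\notin\tau(k)$, together with the item $K+b$ for each $k$ with $\tau(k)=\{a,b\}$. This set is disjoint from $C_a$, and it can be matched onto $[K]\setminus\{x\}$. So $|F|=K-1\ge m$. Any $D\subseteq F$ of size $|C_a|$ is an anchor, because its complement contains $C_a\cup\{x\}$, which has matching number $|C_a|$.

Now let $Q'$ have $K$ columns and the same profile of order $m$. By Lemma A.2, every $C_a$ is a circuit of $Q'$. Fix $k$. Since no $\tau(l)$ with $l\ne k$ is contained in $\tau(k)$,

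$$Z_k=\bigcup_{a\notin\tau(k)}C_a .$$

The circuit $C_a$ shows that row $K+a$ of $\Lambda'$ lies in the span of the other rows indexed by $C_a$. So the rows of $\Lambda'$ indexed by $Z_k$ are spanned by those in $[K]\setminus\{k\}$, and $\nu'(Z_k)\le K-1$. By Lemma A.1, $|\mathrm{pa}'(Z_k)|\le K-1$. Hence some attribute $l$ of $Q'$ satisfies

$$\varnothing\ne\mathrm{ch}'(l)\subseteq\mathrm{ch}(k)=\{k\}\cup\{K+a:a\in\tau(k)\}.$$

For $a\in\tau(k)$ we have $C_a\cap\mathrm{ch}(k)=\{k,K+a\}$. By Lemma A.1, $\mathrm{ch}'(l)$ contains both of these items or neither. It follows that $\mathrm{ch}'(l)=\mathrm{ch}(k)$. The $K$ columns of $Q$ are distinct and all occur in $Q'$, so $Q'$ is a column permutation of $Q$. □

#### A.7. Proof of Theorem 2

Suppose $Q$ is rank-identifiable and $c=J-K<K$. Substituting $d\le(K+c-2)/2$ into the second inequality of (1) gives

$$(6-c)K\le c(2c-3).$$

Thus $c\le3$ forces $K\le3$, $c=4$ forces $K\le10$, and $c=5$ forces $K\le35$. This proves all the lower bounds.

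Proposition 4 gives $J^*(K)\le K+6$ for $K\ge6$. The other upper bounds come from Proposition 5, with the sets $\tau(k)$ taken to be edges of a graph:

- for $K=4$, a 4-cycle, with $m=3$;
- for $K=5,6$, any $K$ edges on four vertices, with $m=4$;
- for $7\le K\le10$, any $K$ edges on five vertices, with $m=5$. □

#### A.8. Proof of Theorem 3

Write $d=m-1$. The lower bounds follow from Proposition 3. In the case $J\ge2K$, note that $c=K$ satisfies (1) whenever $m\ge3$ and $K\ge3$. In the constructions below, any element of $[c]$ that lies in no set $\tau(k)$ is deleted, which only shortens the test.

*Part (a).* Regard two copies of $I_K$ as $K$ blocks of two items each. Example 1 supplies the anchors, and Theorem 1(b) applies with $m=2$.

*Part (b).* Put $c=\lceil2K/d\rceil$. Since $K\ge\binom m2$, we have $c\ge d+1$. Place $c$ vertices on a cycle and join those at distance at most $\lfloor d/2\rfloor$. If $d$ is odd, also join $i$ to $i+\lfloor c/2\rfloor$ for $1\le i\le\lfloor c/2\rfloor$. This simple graph has maximum degree at most $d$ and $\lfloor cd/2\rfloor\ge K$ edges. Keep $K$ of the edges. The hypotheses imply $K\ge m+1$, so Proposition 5 applies.

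*Part (c).* If $K\ge\binom m2$, part (b) gives $J^*(K,m)-K=\lceil2K/d\rceil\le c_0$. So assume $2m\le K<\binom m2$, which forces $d\ge5$. We use two constructions.

The first has $t=\lceil K/d\rceil$ strips, each with $\lfloor K/t\rfloor$ or $\lceil K/t\rceil$ attributes. These sizes lie between $2$ and $d$. A matchable set or circuit $S$ within a strip therefore has at most $m$ items. Taking the first $L$ items of each strip $P_L$ gives a matchable set of size $K\ge2m$. Any $|S|$ of its items outside the strip of $S$ form an anchor. By Lemma A.5 and Theorem 1(b), the test is $m$-identifiable. Using (1) for $c_0$,

$$J^*(K,m)-K\le3t\le\frac{3K}d+3\le c_0+\frac{c_0^2}{2d}+3. \tag{A.5}$$

For the second, choose an integer $h\in[\sqrt{2d}+2,\sqrt{2d}+4]$ that is not divisible by three. Let $u$ be the smallest multiple of $h$ with $u\ge c_0$, and put $c=u+h$. If $u\ge d$, then $c\ge m$, and we take $K$ edges of the complete graph on $m$ vertices.

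If $u<d$, split $[c]$ into groups of size $h$ and take all pairs that join different groups. Within each group, cyclic shifts divide the triples into orbits. Since $3\nmid h$, every orbit has $h$ triples and covers each element three times. There are $(h-1)(h-2)/6\ge d/3$ orbits, and we take $\lfloor(d-u)/3\rfloor$ of them in each group.

No chosen set contains another, and each element lies in at most $d$ chosen sets. As $h\ge4$, the number of chosen sets is

$$\frac{cu}2+c\Big\lfloor\frac{d-u}3\Big\rfloor\ \ge\ \frac c3\Big(d+\frac u2-2\Big)\ \ge\ \frac{c_0+4}3\Big(d+\frac{c_0}2-2\Big)\ \ge\ \frac13\Big(c_0d+\binom{c_0}2\Big)\ \ge\ K.$$

Keep $K$ of them. In both cases Proposition 5 gives

$$J^*(K,m)-K\le c\le c_0+2\sqrt{2d}+8. \tag{A.6}$$

Use (A.5) when $2d\ge c_0^{4/3}$ and (A.6) otherwise. This proves (c). □

### B. Proofs of Supporting Results

#### B.1. Proof of Lemma A.1

A row of $\Lambda$ belongs to a minimal dependent subset of $S$ exactly when it lies in the span of the other rows in $S$. This proves the equivalence.

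Suppose these conditions hold, and let $W$ attain the minimum in (A.1). If some $j\in S$ were outside $W$, the same $W$ would give $\nu(S\setminus\{j\})\le\nu(S)-1$. So $W=S$ and $\nu(S)=|\mathrm{pa}(S)|$.

For nonempty $U\subseteq\mathrm{pa}(S)$, delete one item that measures $U$. The remaining items can still be matched onto all of $\mathrm{pa}(S)$, so at least $|U|$ of them measure $U$. The statements about a circuit follow by taking $S=C$ and $|U|=1$. □

#### B.2. Proof of Lemma A.2

Let $D$ be an anchor for $S$. Its complement contains a matchable set $D^*$ of size $|D|$. Then $\rho'(D,D^*)=\rho(D,D^*)=|D|$, so $D$ is matchable in $Q'$. For nonempty $S_0\subseteq S$, it follows that

$$\nu'(S_0)=\rho'(S_0,D)=\rho(S_0,D)=\nu(S_0).\qquad\square$$

#### B.3. Proof of Lemma A.3

Obtain $Q'$ by setting $q_{jk}=1$. Then $\nu'\ge\nu$, and the profiles of order $m$ must differ. So there are disjoint sets $S_1,S_2$, each with at most $m$ items, such that

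$$r=\rho'(S_1,S_2)>\rho(S_1,S_2).$$

Each of them contains a set of size $r$ that is matchable in $Q'$. Hence $r\le\min\{m,\lfloor J/2\rfloor\}$. At least one of these two subsets is unmatchable in $Q$, so it contains a circuit $C$ of $Q$.

Since $C$ is matchable in $Q'$, we have $|\mathrm{pa}'(C)|\ge|C|>|\mathrm{pa}(C)|$. This is possible only if $j\in C$ and $k\notin\mathrm{pa}(C)$. □

#### B.4. Proof of Lemma A.4

*Part (a).* By Hall's theorem and simple structure, $Z_k$ satisfies the first two conditions in (A.2). The third holds because an item outside $Z_k$ can be assigned to $k$. When $L=1$, we have $Z_1=\varnothing$ and these statements are immediate.

Conversely, suppose $Z$ satisfies (A.2). Lemma A.1 gives $|\mathrm{pa}(Z)|=L-1$, so $Z\subseteq Z_k$ for some $k$. The third condition forces $Z=Z_k$.

*Part (b).* Every nonempty attribute set $U$ is measured by at least $|U|+1$ items. For $U\ne[L]$, this follows from simple structure. For $U=[L]$ with $L\ge2$, there are at least $|Z_1|+|\mathrm{ch}(1)|\ge L+2$ items. For $L=1$, it is assumed. By Hall's theorem, the full item set has matching number $L$ and keeps it after any one deletion.

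Let $P'$ have the same function $\nu$. By Lemma A.1, $P'$ has exactly $L$ columns, and $|\mathrm{pa}'(Z_k)|=L-1$ for each $k$. So $Z_k\subseteq Z'_l$ for some $l$. Since $\nu(Z'_l)\le L-1$, the third condition in (A.2) gives $Z_k=Z'_l$. The $L$ columns of $P$ are distinct, so they are all the columns of $P'$. □

#### B.5. Proof of Lemma A.5

The differences $1,2,3$ each occur once in $\{0,1,3\}$, so two attributes of a strip share at most one item. Let $U$ contain at least two attributes of a strip, and let $u<v$ be its two largest elements. These two are measured by at least five items, all with index at least $u$. Every other $w\in U$ contributes the further item $w<u$. So $U$ is measured by at least $|U|+3$ items. A single attribute is measured by three items.

Now fix $k$ and a nonempty set $U$ not containing $k$. Split $U$ into its nonempty parts $U_b$ in the different strips. A part outside the strip of $k$ is measured by at least $|U_b|+2$ items of $Z_k$. For a part in the strip of $k$, the set $U_b\cup\{k\}$ is measured by at least $|U_b|+4$ items, exactly three of which measure $k$. This leaves at least $|U_b|+1$ items of $Z_k$. Summing over the parts proves simple structure. □
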